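\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\Id{\mathrm{Id}}
\def\md{\mathrm{md}}
\def\dist{\mathrm{dist}}
\def\Re{\mathrm{Re}}
\def\Uc{\mathcal{U}}
\def\Gc{\mathcal{G}}
\def\Fc{\mathcal{F}}
\def\Ec{\mathcal{E}}
\def\Tc{\mathcal{T}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{How fast do gradients vanish in non uniform\\ Fourier sampling optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gossard, de Gournay and Weiss proved that the gradient of the back-projection error with respect to the Fourier sampling locations vanishes at high frequencies. They observed the same effect numerically for the pseudo-inverse.
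We study the worst-case rate for noiseless 1D signals whose Fourier transform decays, together with its derivative, like $|\xi|^{-\alpha}$ with $\alpha>1/2$.
For the pseudo-inverse and samples separated by $\delta>1$ Nyquist steps, the partial derivative at frequency $R$ is at most of order $R^{-\kappa}$, up to logarithms, with
\[
\kappa=\min(2\alpha-2\gamma,\;2-4\gamma),\qquad \gamma=\tfrac1\pi\arcsin\tfrac1\delta .
\]
We construct schemes showing that this exponent is optimal for every integer $\delta\ge2$. In contrast with the back-projection, the rate therefore saturates: for $\delta=2$, no amount of smoothness improves on $R^{-4/3}$. For $\delta=1$, no uniform power decay holds. The Tikhonov method obeys a similar law.
The main tool is a decay estimate for the inverse Gram matrix of separated exponentials, with exponent $\frac2\pi\arccos\frac1\delta$, which is also optimal for integer $\delta\geq 2$.
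\end{abstract}

\section{Introduction}

Fourier sampling schemes can be adapted to a dataset by running a gradient descent on the sampling locations. This approach is popular in magnetic resonance imaging, where it is known to be slow and sensitive to the initialization \cite{GGW,GGW2}.
Two causes were identified in \cite{GGW}: spurious minimizers, and partial derivatives that vanish at high frequencies. This paper is about the second one.

Theorem~2 of \cite{GGW} applies to the back-projection. If $\hat u$ and $\hat u'$ decay like $|\xi|^{-\alpha}$ and the samples are separated, it bounds the partial derivative at frequency $R$ by a multiple of $\|\hat u(\Xi)\|_1R^{-\alpha}$.
The authors report that the effect seems to persist for the pseudo-inverse, which their proof does not cover. They also use the rate to motivate a variable metric. It is thus natural to ask what the true rate is, and whether it depends on the reconstructor.

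The aim of this paper is to answer these questions for noiseless 1D signals, in the worst case over the schemes with separation at least $\delta$.
For the back-projection, the exponent is $\alpha+\min(\alpha,1)$, whatever the separation.
For the pseudo-inverse with $\alpha>1/2$ and an integer $\delta\ge2$, it is $\min(2\alpha-2\gamma,2-4\gamma)$, where $\sin\pi\gamma=1/\delta$. Our upper bound holds for all real $\delta>1$.
In particular, when $\delta=2$ and $\alpha>1/2$, the rate $R^{-\alpha}$ of \cite{GGW} extends to the pseudo-inverse if and only if $\alpha\le 4/3$. The schemes responsible for this are well conditioned: the eigenvalues of their Gram matrices lie in $[1/2,3/2]$.

The difficulty is to understand the individual entries of the inverse Gram matrix. Large sieve inequalities control its spectrum \cite{MV,Moitra,AB}, but not the decay of its entries. Inverses of well conditioned band matrices decay exponentially \cite{DMS}, and polynomial decay of order \emph{larger than one} is preserved by inversion \cite{Jaffard,Sun,Romero}. Our matrices decay with order exactly one, so these results do not apply. We prove that the inverse decays with order $\frac2\pi\arccos\frac1\delta<1$, and no faster in general when $\delta\geq2$ is an integer. We are not aware of an earlier determination of this exponent, or of the gradient rates above.

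Several ingredients are classical. We conjugate by a weight as in the Combes--Thomas method \cite{CT}, and we diagonalize a Hilbert kernel with power weights by the Mellin transform, as in \cite{GK}. Our examples join shifted half-lattices, an idea that goes back to Levinson \cite{Levinson}. The work consists in keeping the exact constant for arbitrary separated points, up to the critical weight, and in ruling out cancellations in the gradient.

\section{Notation}

Let $N$ be even. We index the entries of $u\in\C^N$ by $n\in\{-\frac{N-1}2,\dots,\frac{N-1}2\}$. For a scheme $\Xi=(\xi_1,\dots,\xi_M)\in\R^M$, we set
\[
\hat u(\xi)=\frac1{\sqrt N}\sum_nu_ne^{-2\iota\pi\xi n/N},\qquad A_{n,m}=\frac1{\sqrt N}e^{2\iota\pi\xi_mn/N},
\]
so that $\hat u(\Xi)=A^*u$. The indices of \cite{GGW} differ from ours by $1/2$. This multiplies the columns of $A$ by unimodular factors, leaves the costs and $|\hat u|$ unchanged, and modifies $|\hat u'|$ by at most $\pi|\hat u|/N$.

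We let $\dist$ denote the distance on $\R/N\Z$, and $\br\xi=1+\dist(\xi,0)$. The min distance is $\md(\Xi)=\min_{j\ne k}\dist(\xi_j,\xi_k)$, with $\md(\Xi)=\infty$ if $M=1$. We often use
\begin{equation}\label{eq:sin}
2\,\dist(x,0)\le N|\sin(\pi x/N)|\le\pi\,\dist(x,0),\qquad \tfrac\pi N|\cot(\pi x/N)|\le1/\dist(x,0).
\end{equation}
Norms are Euclidean, $(e_j)$ is the canonical basis, and products and quotients of vectors are taken entrywise. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and the threshold $R_0$ depend only on the parameters $\alpha,\delta,\theta,\nu,\varepsilon$ introduced below. They never depend on $N$, $M$, $\Xi$, $R$ or $u$.

\section{Preliminaries}

\subsection{The setting}

Let $D(x)=\frac{\sin\pi x}{N\sin(\pi x/N)}$. We have $A^*A=\Id+H$, where $H_{jk}=D(\xi_j-\xi_k)$ for $j\ne k$ and $H_{jj}=0$. We also need the real antisymmetric matrix $\Delta_{jk}=D'(\xi_j-\xi_k)$.

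The three reconstructors of \cite{GGW} form a single family. For $\theta\in[0,1]$, set
\[
\Gamma=\Id+\theta H,\qquad Q=\Gamma^{-1},\qquad J(\Xi)=\tfrac12\|AQA^*u-u\|^2 .
\]
The value $\theta=0$ gives the back-projection. The value $\theta=1$ gives the pseudo-inverse and $Q=(A^*A)^{-1}$, provided that $M\le N$ and the samples are distinct. The value $\theta=1/(1+\lambda)$ gives the Tikhonov method with parameter $\lambda>0$, normalized as in \cite{GGW}. We assume throughout that there is no noise. White noise would add to $J$ a term that does not depend on $u$.

\begin{definition}[Worst-case derivative]
Let $\Uc_\alpha$ be the set of signals such that $|\hat u(\xi)|\le\br\xi^{-\alpha}$ and $|\hat u'(\xi)|\le\br\xi^{-\alpha}$ for all $\xi$. For $2\le R\le N/2$, we set
\[
\Gc(R)=\sup\Big\{\Big|\frac{\partial J}{\partial\xi_m}(\Xi)\Big|\ :\ u\in\Uc_\alpha,\ M\ge1,\ \md(\Xi)\ge\delta,\ \xi_m=R\Big\}.
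\]
\end{definition}

The condition $\alpha>1/2$ used below is the one under which $\Uc_\alpha$ is bounded in $\ell^2$ uniformly in $N$. Upper bounds on $\Gc$ also apply to costs averaged over a dataset contained in $\Uc_\alpha$.

\subsection{Elementary observations}

If $\md(\Xi)\ge\delta$, then
\begin{equation}\label{eq:basic}
|H_{jk}|+|\Delta_{jk}|\lesssim\br{\xi_j-\xi_k}^{-1}\qquad\text{and}\qquad \Gamma\succcurlyeq(1-\theta/\delta)\Id .
\end{equation}
The first bound follows from \eqref{eq:sin}. The second follows from the inequality of Montgomery and Vaughan \cite{MV}, which states that $|\sum_{j\ne k}z_k\bar z_j/\sin\pi(x_j-x_k)|\le\|z\|^2/\delta_0$ when the $x_j$ are $\delta_0$-separated modulo $1$. Taking $x_j=\xi_j/N$ and expanding $\sin\pi(\xi_j-\xi_k)$ in exponentials gives $\|H\|\le1/\delta$.

\begin{proposition}[The gradient]\label{prop:grad}
Let $y=\hat u(\Xi)$, $c=Qy$ and $q=-(1-\theta)QHc$. Then
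\begin{equation}\label{eq:grad}
\frac{\partial J}{\partial\xi_m}=\Re\Big[\bar c_m\big((\Delta c)_m-\hat u'(\xi_m)\big)+\bar q_m\big(\theta(\Delta c)_m-\hat u'(\xi_m)\big)+\theta\,\bar c_m(\Delta q)_m\Big].
\end{equation}
If $\theta>0$, then $q=\lambda(Q-\Id)c$ with $\lambda=(1-\theta)/\theta$.
\end{proposition}

The proof is given in Section~\ref{sec:pgrad}. For $\theta=1$, this is the usual variable projection formula \cite{GP}.

\section{The decay rates}

When $0<\theta<\delta$, we set
\[
\gamma=\frac1\pi\arcsin\frac\theta\delta\in\Big(0,\frac12\Big),\qquad \kappa=\min(2\alpha-2\gamma,\,2-4\gamma).
\]

\subsection{The pseudo-inverse and the Tikhonov method}

\begin{theorem}[The worst-case rate]\label{thm:rate}
Let $\alpha>1/2$, $0<\theta\le1$ and $\delta>\theta$.
\begin{enumerate}[i)]
\item For $2\le R\le N/2$, we have $\Gc(R)\lesssim R^{-\kappa}\log^5R$. The logarithm can be removed if $\theta=1$ and $\alpha>1-\gamma$.
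\item If $\delta\ge2$ is an integer, then $\Gc(R)\gtrsim R^{-\kappa}$ for $R_0\le R\le N/2$.
\end{enumerate}
\end{theorem}

For the pseudo-inverse with $\delta=2$, we get $\gamma=1/6$ and $\kappa=\min(2\alpha-\frac13,\frac43)$. In particular, $\Gc(R)\asymp R^{-4/3}$ for all $\alpha>5/6$.
This saturation is not caused by a few exceptional signals, as the next result shows.

\begin{theorem}[Saturation for every signal]\label{thm:every}
Let $\alpha>1$, $\nu>0$, $0<\theta\le1$, and let $\delta\ge1$ be an integer. For every $u\in\Uc_\alpha$ with $\|u\|\ge\nu$ and every $R_0\le R\le N/2$, there is a scheme with $\md(\Xi)\ge\delta$ and $\xi_m=R$ such that
\[
\frac{\partial J}{\partial\xi_m}(\Xi)\gtrsim
\begin{cases}R^{-(2-4\gamma)}&\text{if }\delta>\theta,\\ R^{-\varepsilon}&\text{if }\delta=\theta=1,\end{cases}
\]
where $\varepsilon>0$ is arbitrary and fixed in advance.
\end{theorem}

Hence, if the samples are only required to be one Nyquist step apart, the gradient of the pseudo-inverse error has no uniform power decay, however smooth the signal is.

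The schemes are simple. They have spacing $\delta$ away from two junctions, located near $0$ and near $R$. The samples between the junctions belong to $R+\Z$ and the others to $R+\frac12+\Z$. Each of the two groups is an orthonormal family. Across a junction, they interact through a Hilbert matrix, which amplifies the coefficients by a factor $R^\gamma$. The two junctions turn the direct interaction $R^{-1}$ into $R^{2\gamma-1}$, and the gradient is quadratic in this quantity.

\subsection{The inverse Gram matrix}

The same mechanism governs the entries of $Q$.

\begin{theorem}[Off-diagonal decay]\label{thm:gram}
Let $0<\theta\le1$ and $\delta>\theta$. Every scheme with $\md(\Xi)\ge\delta$ satisfies
\[
|Q_{jk}|\lesssim\br{\xi_j-\xi_k}^{-\frac2\pi\arccos(\theta/\delta)} .
\]
If $\delta$ is an integer and $R_0\le R\le N/2$, the reverse inequality holds for some such scheme and some pair with $\dist(\xi_j,\xi_k)=\lfloor R\rfloor$.
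\end{theorem}

The exponent equals $1-2\gamma$. It can also be written $\frac4\pi\arctan\sqrt{(\delta-\theta)/(\delta+\theta)}$. This is the optimal H\"older exponent of Piccinini and Spagnolo \cite{PS} for isotropic elliptic equations in the plane with coefficient between $1-\theta/\delta$ and $1+\theta/\delta$. We do not use this analogy.

\subsection{The back-projection}

For comparison, we give the optimal exponent in the setting of \cite[Theorem~2]{GGW}. It does not saturate.

\begin{proposition}\label{prop:bp}
Let $\theta=0$, $\alpha>0$, $\delta>0$ and $R_0\le R\le N/2$. If $\alpha>1$, then $\Gc(R)\asymp R^{-1-\alpha}$. If $\alpha\le1$, then $R^{-2\alpha}\lesssim\Gc(R)\lesssim R^{-2\alpha}\log R$.
\end{proposition}

Our comparisons with \cite{GGW} are made at fixed separation. The bound stated there also carries a factor $1/\md(\Xi)$. This factor cannot be kept for large separations, since \eqref{eq:grad} contains the term $-\Re(\overline{\hat u}\hat u')(\xi_m)$, which does not depend on the other samples.

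\section{A consequence for variable metrics}

The remedy proposed in \cite{GGW} divides $\partial J/\partial\xi_m$ by $\rho(\xi_m)^\beta$, where $\rho$ is the average power spectral density and $\beta\in[1,2]$ is chosen empirically. It was designed for the back-projection.

Consider the pseudo-inverse, an integer $\delta\ge2$ and a single signal as in Theorem~\ref{thm:every}, so that $\rho=|\hat u|^2$. If $0<\rho(R)\le R^{-2\alpha}$, the rescaled derivative reaches the order $R^{2\alpha\beta-2+4\gamma}$ on some scheme. For $\beta\ge1$, this grows with $R$. In contrast, Theorems~\ref{thm:rate} and~\ref{thm:every} show that $\br{\xi_m}^{2-4\gamma}$ is the largest power by which the derivative can be multiplied while staying uniformly bounded. For smooth signals, the largest safe rescaling is thus set by the separation of the samples.

\section{Conclusion}

The vanishing gradient effect extends to the pseudo-inverse for $\alpha>1/2$ and $\delta>1$, but with a different law from the back-projection. We determined its exponent for integer $\delta\ge2$, and showed that no uniform power decay remains at $\delta=1$.

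For a non integer $\delta>1$, our results only place the optimal exponent between the values of $\kappa$ at $\delta$ and at $\lceil\delta\rceil$. The power of the logarithm in Theorem~\ref{thm:rate} was not optimized. Finally, all the lower bounds are worst-case statements in one dimension: we do not claim that a gradient descent visits the schemes that we construct.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:grad}}\label{sec:pgrad}

Let a dot denote $\partial/\partial\xi_m$ and let $\br{x,z}=\sum_jx_j\bar z_j$. We have $\dot y=\hat u'(\xi_m)e_m$ and $\dot c=Q(\dot y-\theta\dot Hc)$. Since $\Delta$ is real and antisymmetric,
\[
\br{\dot Hx,z}=\bar z_m(\Delta x)_m+x_m\overline{(\Delta z)_m}.
\]
Now $J=\frac12\|u\|^2-\Re\br{c,y}+\frac12\br{(\Id+H)c,c}$ and $(\Id+H)c-y=(1-\theta)Hc$. Therefore
\[
\dot J=-\Re\br{\dot y,c}+\tfrac12\br{\dot Hc,c}-\Re\br{\dot y-\theta\dot Hc,q},
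\]
which is \eqref{eq:grad}. The last claim follows from $\theta QH=\Id-Q$. \qed

\subsection{A weighted estimate}

In this section, $0<\theta<\delta$ and $\md(\Xi)\ge\delta$. We set
\[
s=\tfrac12-\gamma,\qquad\mu=\theta/\delta=\cos\pi s.
\]
Fix two frequencies $a,b$ and let $R=\dist(a,b)$ and $d(x)=\dist(x,\{a,b\})$. Define
\[
w_j=\Big(\frac{\br{\xi_j-a}}{\br{\xi_j-b}}\Big)^s,\qquad \ell_j=\log\big(2+\min(d(\xi_j),R)\big),\qquad \|y\|_+=\|\ell wy\|,\qquad\|g\|_-=\|\ell g/w\|.
\]
Exchanging $a$ and $b$ exchanges the two norms. All the upper bounds for $\theta>0$ come from the following estimate.

\begin{proposition}\label{prop:weight}
For all $y,g\in\C^M$, we have $|\br{Qy,g}|\lesssim\|y\|_+\|g\|_-$.
\end{proposition}

We need three lemmas. The first one evaluates the norms.

\begin{lemma}\label{lem:sums}
Let $R\ge2$ and $\alpha>1/2$. If $|y_j|\le\br{\xi_j-a}^{-\alpha}$ for all $j$, then $\|y\|_+\lesssim R^{-s}$ when $\alpha>1-\gamma$, and $\|y\|_+\lesssim R^{1/2-\alpha}\log^{3/2}R$ otherwise. If $|g_j|\le\br{\xi_j-b}^{-1}$ for all $j$, then $\|g\|_-\lesssim R^{-s}$.
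\end{lemma}

\begin{proof}
We split $\sum_j\ell_j^2\br{\xi_j-a}^{2s-2\alpha}\br{\xi_j-b}^{-2s}$ according to $\dist(\xi_j,a)$. By separation, the range $[0,R/2]$ contributes $\lesssim R^{-2s}\sum_{1\le k\le R}k^{2s-2\alpha}\log^2(2+k)$. The ranges $(R/2,2R]$ and $(2R,\infty)$ each contribute $\lesssim R^{1-2\alpha}\log^2R$, because $2s<1$ and $2\alpha>1$ respectively. Since $1-\gamma=s+\frac12$, this proves the first claim. The second is the case $\alpha=1$ with $a$ and $b$ exchanged.
\end{proof}

The second lemma is the source of the exponent. Let
\[
k_1(t)=\frac{\cosh st-1}{2\pi\sinh(t/2)},\qquad k_2(t)=\frac{\cosh st-1}{2\pi\cosh(t/2)}.
\]
These functions are smooth and satisfy $|k_i(t)|+|k_i'(t)|\lesssim e^{-\gamma|t|}$. Let $K$ be the convolution on $L^2(\R;\C^2)$ with the matrix $\left(\begin{smallmatrix}k_1&k_2\\-k_2&-k_1\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:cont}
There is $\eta_1=\eta_1(s)>0$ with the following property. If $\Phi$ is supported in $[-t_*,t_*]$ and $h(t)=1+t_*-|t|$, then
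\[
|\br{K\Phi,\Phi}|\le(\mu^{-1}-1)\|\Phi\|^2-\eta_1\|\Phi/h\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\tilde k_i(\tau)=\int k_i(t)e^{\iota\tau t}dt$. As $k_1$ is odd and $k_2$ is even, $\tilde k_1$ is imaginary and $\tilde k_2$ is real. The symbol of $K$ is thus a unitary matrix multiplied by $|\tilde k_1+\tilde k_2|$. We have
\[
k_1+k_2=\frac{(\cosh st-1)e^{t/2}}{\pi\sinh t},\qquad\mathrm{p.v.}\!\int_\R\frac{e^{zt}}{\pi\sinh t}\,dt=\tan\frac{\pi z}2\quad(|\Re z|<1).
\]
We apply this formula at $z=\frac12+\iota\tau\pm s$ and at $z=\frac12+\iota\tau$. The identity $\tan(x+x')+\tan(x-x')=2\sin2x/(\cos2x+\cos2x')$ then gives
\[
|\tilde k_1+\tilde k_2|(\tau)=\Big|\frac{\cosh\pi\tau}{\mu-\iota\sinh\pi\tau}-\frac{\cosh\pi\tau}{1-\iota\sinh\pi\tau}\Big|=\frac{1-\mu}{\sqrt{\mu^2+\sinh^2\pi\tau}} .
\]
This is at most $\mu^{-1}-1-\eta|1-e^{\iota\tau}|^2$ for some $\eta=\eta(s)>0$. By Plancherel's theorem,
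\[
|\br{K\Phi,\Phi}|\le(\mu^{-1}-1)\|\Phi\|^2-\eta\|\Phi-\Phi(\cdot+1)\|^2 .
\]
For $x\in(0,1)$, the sequence $z_i=\Phi(t_*+x-i)$ satisfies $z_0=0$. Hardy's inequality \cite{HLP} yields $\sum_{i\ge1}|z_i|^2/i^2\le4\sum_{i\ge1}|z_i-z_{i-1}|^2$. Integrating in $x$, we get $\int|\Phi(t)|^2(1+t_*-t)^{-2}dt\le4\|\Phi-\Phi(\cdot+1)\|^2$. Adding the same bound at the other endpoint gives $\|\Phi/h\|^2\le8\|\Phi-\Phi(\cdot+1)\|^2$.
\end{proof}

The third lemma transfers this inequality to the samples that are far from $a$ and $b$. The term $\|\Phi/h\|^2$ absorbs the discretization error, which allows us to work at the critical value of $s$.

\begin{lemma}\label{lem:far}
There is $T\ge\max(1,\delta)$, depending only on $\delta$ and $\theta$, with the following property. If $R\ge2T$ and $\Fc=\{j:d(\xi_j)\ge T\}$, then $|\br{\Gamma_{\Fc\Fc}^{-1}y,g}|\lesssim\|y\|_+\|g\|_-$ for all $y,g$ supported in $\Fc$.
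\end{lemma}

\begin{proof}
Until $T$ is chosen, all constants are independent of $T$. Translating a sample by $N$ only changes the sign of a row and a column of $\Gamma$. We may thus assume that $a$ and the samples indexed by $\Fc$ lie in $(b-N,b)$.

\emph{Step 1: a change of variable.} On this interval, let
\[
X(x)=\frac{\sin(\pi(x-a)/N)}{\sin(\pi(b-x)/N)},\qquad t(x)=\log|X(x)|.
\]
The function $X$ is an affine function of $\cot(\pi(b-x)/N)$. It increases from $-\infty$ to $+\infty$ and satisfies
\[
\frac1{N\sin(\pi(x-x')/N)}=\frac{\sqrt{X'(x)X'(x')}}{\pi(X(x)-X(x'))}.
\]
Since $X'=|X||t'|$, we obtain for $x,x'\ne a$
\begin{equation}\label{eq:S}
S(x,x'):=\frac{\cosh\big(s(t(x)-t(x'))\big)-1}{N\sin(\pi(x-x')/N)}=\mathrm{sgn}X(x)\sqrt{|t'(x)t'(x')|}\;k_i\big(t(x)-t(x')\big).
\end{equation}
Here $i=1$ if $x$ and $x'$ are on the same side of $a$, and $i=2$ otherwise. We set $S(x,x)=0$.

The map $t$ sends each of $(a,b)$ and $(b-N,a)$ bijectively onto $\R$. Writing $f(x)=\sqrt{|t'(x)|}\,\Phi_1(t(x))$ on the first interval and $f(x)=\sqrt{|t'(x)|}\,\Phi_2(t(x))$ on the second defines a unitary map $f\mapsto\Phi$. It turns the operator with kernel $S$ into $K$.

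Both $t'$ and $t''/t'$ are of the form $\frac\pi N(\pm\cot\frac{\pi(x-a)}N+\cot\frac{\pi(b-x)}N)$. Hence \eqref{eq:sin} gives
\begin{equation}\label{eq:t}
|t'|\le\frac2d,\qquad\Big|\frac{t''}{t'}\Big|\le\frac2d,\qquad \frac2{3\pi}\Big(1+\frac Rd\Big)\le e^{|t|}\le\frac\pi2\Big(1+\frac Rd\Big).
\end{equation}
For the last bounds, note that the larger of $\dist(x,a)$ and $\dist(x,b)$ lies between $(d+R)/3$ and $d+R$.

\emph{Step 2: discretization.} The intervals $I_j=(\xi_j-\frac\delta2,\xi_j+\frac\delta2)$, $j\in\Fc$, are disjoint, and $d\ge T/2$ on them. Given $z\in\C^\Fc$, let $f$ equal $z_j/\delta$ on $I_j$ and zero elsewhere. Then $\|\Phi\|^2=\|z\|^2/\delta$. By \eqref{eq:t}, $\Phi$ is supported in $[-t_*,t_*]$ with $t_*=\log(4R/T)$. Writing $h_x=h(t(x))$, we also have $e^{-h_x}\asymp T(1/R+1/d(x))$ on the $I_j$. It follows that
\begin{equation}\label{eq:h}
\frac1{d(x)}\lesssim\frac{e^{-h_x}}T\quad\text{and}\quad h_x\lesssim\ell_j\qquad(x\in I_j).
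\end{equation}

By \eqref{eq:t}, the functions $t$, $\log|t'|$ and $\log d$ vary by $O(1)$ on each $I_j$. Differentiating \eqref{eq:S}, we get for $x\in I_j$ and $x'\in I_k$
\[
|S(\xi_j,\xi_k)-S(x,x')|\lesssim\Big(\frac1{d(x)}+\frac1{d(x')}\Big)\sqrt{|t'(x)t'(x')|}\,e^{-\gamma|t(x)-t(x')|}.
\]
The function $h$ is $1$-Lipschitz and at least $1$ on $[-t_*,t_*]$. Thus $e^{-h_x}\lesssim h_x^{-2}\le(1+|t(x)-t(x')|)/(h_xh_{x'})$, and similarly for $x'$. Since $(1+|t|)e^{-\gamma|t|}$ is integrable, \eqref{eq:h} and Young's convolution inequality give
\[
\Big|\sum_{j,k\in\Fc}S(\xi_j,\xi_k)z_k\bar z_j-\br{K\Phi,\Phi}\Big|\lesssim\frac1T\|\Phi/h\|^2 .
\]
We now fix $T$ so that this error is at most $\frac{\eta_1}2\|\Phi/h\|^2$. By \eqref{eq:h}, $\|\Phi/h\|\gtrsim\|z/\ell\|$. Lemma~\ref{lem:cont} then provides $\eta_2=\eta_2(\delta,\theta)>0$ such that
\begin{equation}\label{eq:disc}
\Big|\sum_{j,k\in\Fc}S(\xi_j,\xi_k)z_k\bar z_j\Big|\le\frac{1-\mu}\theta\|z\|^2-\eta_2\|z/\ell\|^2 .
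\end{equation}

\emph{Step 3: coercivity.} Let $W=\mathrm{diag}(e^{st(\xi_j)})_{j\in\Fc}$. Its diagonal entries are comparable to the $w_j$. We have
\[
\Re\br{W\Gamma_{\Fc\Fc}W^{-1}z,z}=\br{\Gamma_{\Fc\Fc}z,z}+\theta\sum_{j,k\in\Fc}\sin(\pi(\xi_j-\xi_k))\,S(\xi_j,\xi_k)z_k\bar z_j .
\]
Expand the sine and apply \eqref{eq:disc} to the two vectors $(e^{\pm\iota\pi\xi_j}z_j)_j$. This shows that the last sum obeys the bound \eqref{eq:disc} too. The first term is at least $(1-\mu)\|z\|^2$ by \eqref{eq:basic}. Hence
\[
\Re\br{W\Gamma_{\Fc\Fc}W^{-1}z,z}\ge\theta\eta_2\|z/\ell\|^2 .
\]
For $z=W\Gamma_{\Fc\Fc}^{-1}y$, the left-hand side is at most $\|\ell Wy\|\,\|z/\ell\|$. So $\|z/\ell\|\lesssim\|y\|_+$, and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weight}]
If $R<2T$, then $w_j\asymp1$ and $\ell_j\gtrsim1$, so \eqref{eq:basic} suffices. Assume $R\ge2T$, and let $\Ec$ be the complement of $\Fc$. It consists of a set $\Ec_a$ of $O(1)$ samples near $a$, where $w_j\asymp R^{-s}$, and a set $\Ec_b$ of $O(1)$ samples near $b$, where $w_j\asymp R^s$. We claim that
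\begin{equation}\label{eq:cols}
\|\Gamma e_j\|_+\lesssim w_j,\qquad\|\Gamma e_j\|_-\lesssim1/w_j\qquad(j\in\Ec).
\end{equation}
For $j\in\Ec_a$, we have $|\Gamma_{kj}|\lesssim\br{\xi_k-a}^{-1}$. The first bound then follows from Lemma~\ref{lem:sums}. The second follows from $1/w_k\lesssim R^s$ and $\ell_k\le\log(1+\br{\xi_k-a})$. The case $j\in\Ec_b$ is symmetric.

Let $\Sigma=\Gamma_{\Ec\Ec}-\Gamma_{\Ec\Fc}\Gamma_{\Fc\Fc}^{-1}\Gamma_{\Fc\Ec}$ be the Schur complement, and let $\tilde y=y_\Ec-\Gamma_{\Ec\Fc}\Gamma_{\Fc\Fc}^{-1}y_\Fc$. Define $\tilde g$ in the same way. Then
\begin{equation}\label{eq:schur}
\br{Qy,g}=\br{\Gamma_{\Fc\Fc}^{-1}y_\Fc,g_\Fc}+\br{\Sigma^{-1}\tilde y,\tilde g}.
\end{equation}
Lemma~\ref{lem:far} and \eqref{eq:cols} give, for $j,k\in\Ec$,
\[
|\tilde y_k|\lesssim\|y\|_+/w_k,\qquad|\tilde g_j|\lesssim w_j\|g\|_-,\qquad|\Sigma_{jk}|\lesssim w_k/w_j .
\]
Moreover, $\Sigma\succcurlyeq(1-\mu)\Id$. In block notation, $(\Sigma^{-1})_{ba}=-\Sigma_{bb}^{-1}\Sigma_{ba}(\Sigma^{-1})_{aa}$, so this block is $O(R^{-2s})$. The other blocks of $\Sigma^{-1}$ are $O(1)$. Thus $|(\Sigma^{-1})_{jk}|\lesssim w_k/w_j$ for all $j,k\in\Ec$. Inserting these bounds in \eqref{eq:schur} proves the result.
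\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:rate} and \ref{thm:gram}}

For Theorem~\ref{thm:gram}, take $a=\xi_k$, $b=\xi_j$, $y=e_k$ and $g=e_j$ in Proposition~\ref{prop:weight}. Both norms are comparable to $\br{\xi_j-\xi_k}^{-s}$, and $2s=\frac2\pi\arccos(\theta/\delta)$.

For Theorem~\ref{thm:rate}, take $a=0$ and $b=\xi_m=R$. By \eqref{eq:basic} and Lemma~\ref{lem:sums}, the vectors $e_m$ and $(\Delta_{mj})_j$ both satisfy $\|\cdot\|_-\lesssim R^{-s}$. Hence, for every vector $z$,
\begin{equation}\label{eq:point}
|(Qz)_m|+|(\Delta Qz)_m|\lesssim R^{-s}\|z\|_+ .
\end{equation}
Let $\Lambda=R^{-\kappa/2}$ if $\alpha>1-\gamma$, and $\Lambda=R^{-\kappa/2}\log^{3/2}R$ otherwise. Lemma~\ref{lem:sums} gives $R^{-s}\|y\|_+\lesssim\Lambda$ for $y=\hat u(\Xi)$. Therefore $|c_m|+|(\Delta c)_m|\lesssim\Lambda$. We also have $|\hat u'(R)|\le R^{-\alpha}\lesssim\Lambda$.

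If $\theta=1$, then $q=0$, and \eqref{eq:grad} is $O(\Lambda^2)$. In general, Proposition~\ref{prop:weight} gives $\|wc/\ell\|\lesssim\|y\|_+$ by duality, so that $\|c\|_+\lesssim\|y\|_+\log^2R$. Applying \eqref{eq:point} to $q=\lambda Q(c-y)$ yields $|q_m|+|(\Delta q)_m|\lesssim\Lambda\log^2R$. Then \eqref{eq:grad} is $O(\Lambda^2\log^2R)$. \qed

\subsection{A scheme with two junctions}

In this section, $\delta\ge1$ is an integer and $0<\theta\le1$. If $\delta=\theta=1$, we let $\gamma$ be any fixed number in $(0,1/2)$, on which the constants may depend. In all cases, $\theta/\delta\ge\sin\pi\gamma$.

Fix a constant $C_0$, an integer $T\ge\max(\delta,2C_0)$ and $L=\lceil6\delta/\theta\rceil$. Let $R\le N/2$ be large with respect to these constants. Let $n=\lfloor R/(8\delta)\rfloor$, and let $\xi_0\in R+\Z$ satisfy $|\xi_0|\le C_0$. The scheme is the union of the two groups
\begin{align*}
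\Xi^+&=\{\xi_0\}\cup\{R-\delta i\ :\ i\in\Z,\ i\ge0,\ R-\delta i\ge\xi_0+T\},\\
\Xi^-&=\{\xi_0-T-\tfrac12-\delta i\ :\ 0\le i\le n\}\cup\{R+L+\tfrac12+\delta i\ :\ 0\le i\le n\}.
\end{align*}
We give the index $0$ to $\xi_0$ and the index $m$ to $R$, and we identify samples with their indices. The scheme lies in $[-R/4,5R/4]$, an interval on which $\dist(x,x')\ge|x-x'|/3$. It satisfies $\md(\Xi)\ge\delta$.

Set $B_{jk}=1/(N|\sin(\pi(\xi_j-\xi_k)/N)|)$ if $j$ and $k$ are in different groups, and $B_{jk}=0$ otherwise. For different groups,
\begin{equation}\label{eq:B}
\frac1{\pi|\xi_j-\xi_k|}\le B_{jk}\le\frac3{2|\xi_j-\xi_k|}.
\end{equation}
Let $\varsigma_j=(-1)^{\lfloor\xi_j-R\rfloor}$ if $\xi_j\le R$, and $\varsigma_j=-(-1)^{\lfloor\xi_j-R\rfloor}$ otherwise. Differences are integers within a group and half-integers across groups. A direct computation gives $\varsigma_j\varsigma_kH_{jk}=-B_{jk}$.

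From now on, we conjugate all the matrices by $\mathrm{diag}(\varsigma)$ and write $y_j=\varsigma_j\hat u(\xi_j)$. Since $\varsigma_m=1$, formula \eqref{eq:grad} is unchanged. The matrix $\Id-\theta B$ is positive definite, even when $\delta=\theta=1$, because $A$ has full column rank. As $B$ is symmetric with nonnegative entries, the spectral radius of $\theta B$ is less than one. Therefore
\[
Q=\sum_{i\ge0}(\theta B)^i
\]
has nonnegative entries. The same argument applies to principal submatrices of $\Id-\theta B$. In the rest of the paper, inequalities between vectors are entrywise.

The next lemma measures the amplification at one junction.

\begin{lemma}\label{lem:hilbert}
Fix an integer $j_0\ge1$. If $v_{j_0},\dots,v_{n'}\ge0$ satisfy $v_j\ge\frac{\sin\pi\gamma}\pi\sum_{k=j_0}^{n'}\frac{v_k}{j+k}$ for all $j$, then $\sum_jv_j\gtrsim (n')^\gamma v_{j_0}$, with a constant depending only on $\gamma$ and $j_0$.
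\end{lemma}

\begin{proof}
Let $\Tc\phi(j)=\frac{\sin\pi\gamma}\pi\sum_{k\ge j_0}\frac{\phi(k)}{j+k}$. For $0<\beta<1$, we compare the sum with $\int_0^\infty\frac{x^{-\beta}}{j+x}dx=\frac{\pi j^{-\beta}}{\sin\pi\beta}$. This gives
\[
\frac{\sin\pi\gamma}{\sin\pi\beta}j^{-\beta}-O(1/j)\le\Tc[k^{-\beta}](j)\le\frac{\sin\pi\gamma}{\sin\pi\beta}j^{-\beta}.
\]
Consider $\phi(k)=k^{\gamma-1}+k^{\gamma/2-1}-2(n')^{\gamma-1/2}k^{-1/2}$. The ratio of sines equals one for the first term, exceeds one for the second, and is less than one for the third. The excess in the second term dominates $O(1/j)$ for large $j$. Hence there is $j_1>j_0$, independent of $n'$, such that $\Tc\phi(j)\ge\phi(j)$ for $j\ge j_1$. The positive part $\phi_+$ satisfies the same inequality. It vanishes for $k\ge n'$ and is at most $2$.

We may assume $v_{j_0}>0$, so that all the $v_j$ are positive. We extend $v$ by zero. Let $\tau=\max_{j\le n'}\phi_+(j)/v_j$. If the maximum is attained at some $j\ge j_1$, then
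\[
\tau v_j=\phi_+(j)\le\Tc\phi_+(j)\le\tau\Tc v(j)\le\tau v_j.
\]
Since the kernel is positive, this forces $\phi_+=\tau v$. So the maximum is always attained at some $j<j_1$, where $v_j\gtrsim v_{j_0}$ by hypothesis. Thus $v\gtrsim v_{j_0}\phi_+$. Finally, $\phi(k)\ge k^{\gamma-1}/2$ whenever $(k/n')^{1/2-\gamma}\le1/4$. Summing over these $k$ proves the claim for large $n'$. For bounded $n'$, it is trivial.
\end{proof}

\begin{lemma}\label{lem:green}
We have $\sum_{k\in\Xi^-}Q_{mk}\gtrsim R^\gamma$ and $Q_{m0}\gtrsim R^{2\gamma-1}$.
\end{lemma}

\begin{proof}
Let $Z_0$ consist of the left part of $\Xi^-$ and the $n+1$ smallest points of $\Xi^+\setminus\{\xi_0\}$. Let $Z_R$ consist of the right part of $\Xi^-$ and the $n+1$ largest points of $\Xi^+$. These two sets are disjoint, and each has two halves of spacing $\delta$.

Let $Z$ be one of them. Number each half from the junction outwards by $j_0\le j\le j_0+n$. For a suitable $j_0=O(1)$, the $j$-th point of one half and the $k$-th point of the other are at most $\delta(j+k)$ apart. Suppose that $v\ge0$ and $v\ge\theta B_{ZZ}v$ on $Z$. The values of $v$ at the two innermost points are then comparable. By \eqref{eq:B}, the minimum of the two values numbered $j$ satisfies the hypothesis of Lemma~\ref{lem:hilbert}. Hence \emph{the sum of $v$ over either half is $\gtrsim R^\gamma$ times its value at either innermost point}.

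The first claim follows by taking $Z=Z_R$ and $v=Qe_m$, for which $v_m\ge1$. In the same way, $Q'=(\Id-\theta B_{Z_RZ_R})^{-1}$ satisfies $\sum_kQ'_{mk}\gtrsim R^\gamma$.

Now let $v=Qe_0$. Since $v_0\ge1$ and $v\ge\theta Bv$, we have $v\gtrsim1$ at the innermost point of $\Xi^-\cap Z_0$. So the sum of $v$ over each half of $Z_0$ is $\gtrsim R^\gamma$. Every point of $Z_R$ interacts with one of these halves through entries $B_{jk}\gtrsim1/R$. Therefore
\[
(\Id-\theta B_{Z_RZ_R})v_{Z_R}\ge\theta B_{Z_RZ_0}v_{Z_0}\gtrsim R^{\gamma-1}\mathbf 1 .
\]
Multiplying by the nonnegative matrix $Q'$ gives $v_m\gtrsim R^{2\gamma-1}$.
\end{proof}

Taking $\xi_0=R-\lfloor R\rfloor$, this proves the lower bound in Theorem~\ref{thm:gram}. For the gradient, we must also exclude cancellations. This is the purpose of the gap $L$.

\begin{lemma}\label{lem:row}
We have $(\Delta Q)_{mk}\ge Q_{mk}/(3\delta)$ for $k\ne m$, and $(\Delta Q)_{mm}\ge0$.
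\end{lemma}

\begin{proof}
For $j\in\Xi^+$ with $j\ne m$, the conjugated entry is
\[
\Delta_{mj}=\frac\pi{N\sin(\pi(R-\xi_j)/N)}\ge\frac1{R-\xi_j}>0.
\]
At half-integers, $D'(x)=-\frac\pi N\cot(\frac{\pi x}N)D(x)$. So \eqref{eq:sin} gives $|\Delta_{mj}|\le B_{mj}/L$ for $j\in\Xi^-$. Let $m'$ be the index of $R-\delta$. For $j\in\Xi^-$, we have $1/B_{mj}\ge2L$, and hence $1/B_{m'j}\le1/B_{mj}+\pi\delta\le2/B_{mj}$.

Let $k\ne m$ and $v=Qe_k$. Then $v_m=\theta(Bv)_m$ and $v_{m'}\ge\theta(Bv)_{m'}\ge v_m/2$. Consequently,
\[
(\Delta v)_m\ge\frac{v_{m'}}\delta-\frac{(Bv)_m}L\ge\Big(\frac1{2\delta}-\frac1{\theta L}\Big)v_m\ge\frac{v_m}{3\delta}.
\]
For $k=m$, write $Qe_m=e_m+\theta QBe_m$, and use $\Delta_{mm}=0$ together with the previous case.
\end{proof}

Split $y=y^++y^-$ according to the two groups. Set
\[
p=\theta By^+,\qquad r=p+y^-,\qquad V=\sum_kQ_{mk}|r_k|,\qquad E=|y_m|+|(\Delta y^+)_m|+|\hat u'(R)| .
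\]
The vectors $p$ and $r$ are supported in $\Xi^-$.

\begin{lemma}\label{lem:crit}
There is $\eta_3=\eta_3(\delta,\theta)>0$ with the following property. If all the entries of $p$ and $r$ lie in the closed cone $\mathcal C=\{|\arg z|\le\pi/8\}$ and $E\le\eta_3V$, then $\partial J/\partial\xi_m\gtrsim V^2$.
\end{lemma}

\begin{proof}
From $Q=\Id+\theta QB$, we get $c=y^++Qr$ and $q=\lambda Q(p+\theta BQr)$. The cone $\mathcal C$ is convex, and the $m$-th rows of $Q$ and $\Delta Q$ are nonnegative. Hence $(Qr)_m$, $(\Delta Qr)_m$, $q_m$ and $(\Delta q)_m$ all belong to $\mathcal C$. By Lemma~\ref{lem:row}, the first two have real part at least $\cos(\pi/8)V/(3\delta)$.

If $\eta_3$ is small, the three numbers $c_m$, $(\Delta c)_m-\hat u'(R)$ and $\theta(\Delta c)_m-\hat u'(R)$ therefore have modulus $\gtrsim V$ and argument in $[-\pi/6,\pi/6]$. Each of the three products in \eqref{eq:grad} then has a nonnegative real part, and that of the first one is $\gtrsim V^2$.
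\end{proof}

\subsection{Proof of Theorem~\ref{thm:every}}

The points of $R+\Z$ in $[-N/2,N/2)$ define an orthonormal Fourier basis. The sum of $|\hat u|^2$ over them is thus at least $\nu^2$. Since $u\in\Uc_\alpha$, those with $|\xi|>C_0$ contribute at most $\nu^2/2$ for a suitable $C_0=C_0(\alpha,\nu)$. So there is $\xi_0\in R+\Z$ with $|\xi_0|\le C_0$ and $|\hat u(\xi_0)|\gtrsim1$. We use the scheme above with this $\xi_0$. Multiplying $u$ by a unimodular constant does not change $J$, so we may assume $y_0>0$.

We claim that for $k\in\Xi^-$, with a constant independent of $T$,
\begin{equation}\label{eq:tail}
|y_k|+\sum_{j\in\Xi^+,\,j\ne0}B_{kj}|y_j|\lesssim\frac{T^{1-\alpha}+R^{1-\alpha}\log R}{|\xi_k-\xi_0|}.
\end{equation}
The bound on $|y_k|$ follows from $\br{\xi_k}\gtrsim|\xi_k-\xi_0|\ge T$. If $\xi_k<\xi_0$, we use \eqref{eq:B}, the inequality $|\xi_k-\xi_j|\ge|\xi_k-\xi_0|$, and the bound $\sum_{j\ne0}|y_j|\lesssim T^{1-\alpha}$. If $\xi_k>R$, then $|\xi_k-\xi_0|\asymp R$. The samples $\xi_j\le R/2$ then contribute $O(T^{1-\alpha}/R)$, and the others $O(R^{-\alpha}\log R)$. This proves \eqref{eq:tail}.

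Since $\alpha>1$, we can fix $T$, and then $R_0$, so that $p_k$ and $r_k$ both differ from $\theta B_{k0}y_0$ by at most a quarter of this positive number. They then belong to $\mathcal C$, and Lemma~\ref{lem:green} gives
\[
V\gtrsim(\theta QBe_0)_m=Q_{m0}\gtrsim R^{2\gamma-1}.
\]
On the other hand, $E\lesssim R^{-\alpha}+\sum_j\br{\xi_j}^{-\alpha}\br{\xi_j-R}^{-1}\lesssim R^{-1}$. Hence $E\le\eta_3V$ for large $R$, and Lemma~\ref{lem:crit} yields $\partial J/\partial\xi_m\gtrsim R^{4\gamma-2}$. When $\delta=\theta=1$, it suffices to choose $\gamma\ge1/2-\varepsilon/4$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:rate}}

We build signals by sampling smooth functions. For $f\in C_c^\infty(-\frac12,\frac12)$, let $\hat f(\xi)=\int f(x)e^{-2\iota\pi\xi x}dx$ and $u_n=N^{-1/2}f(n/N)$. Poisson's formula gives
\begin{equation}\label{eq:poisson}
\hat u(\xi)=\sum_{l\in\Z}(-1)^l\hat f(\xi+lN).
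\end{equation}
Fix a Schwartz function $\psi\ge0$ with $\psi(0)>0$ and $\int\psi=1$, whose inverse Fourier transform is supported in $[-\frac14,\frac14]$.

First take $\hat f=\psi$. A fixed multiple of $u$ belongs to $\Uc_{\alpha+1}\subset\Uc_\alpha$, and $\|u\|\ge|\hat u(0)|\gtrsim1$ for large $N$. Theorem~\ref{thm:every} gives $\Gc(R)\gtrsim R^{4\gamma-2}$.

It remains to prove that $\Gc(R)\gtrsim R^{2\gamma-2\alpha}$. Let $\omega=0$ if $\delta$ is even, and $\omega=1/\delta\le1/3$ if $\delta$ is odd. Take
\[
\hat f(\xi)=R^{-\alpha}e^{\iota\pi\omega(\xi-R)}\int_{R/3}^{2R/3}\psi(\xi-x)\,dx .
\]
Then $f$ is supported in $[-\frac5{12},\frac5{12}]$. The functions $\hat f$ and $\hat f'$ are $O(R^{-\alpha})$, and they decay rapidly with the distance to $[R/3,2R/3]$. By \eqref{eq:poisson}, a fixed multiple of $u$ belongs to $\Uc_\alpha$, and $\hat u=\hat f+O(R^{-\alpha-2})$ on $[-R/4,5R/4]$.

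We use the two-junction scheme with $\xi_0=R-\lfloor R\rfloor$, $C_0=1$ and $T=\delta$. At $\xi_j=R-\delta i$, we have $e^{\iota\pi\omega(\xi_j-R)}=(-1)^{\delta i}=\varsigma_j$. Up to errors $O(R^{-\alpha-2})$ in each entry, $y^-$ therefore vanishes, $y^+$ is nonnegative, and $y^+_j\gtrsim R^{-\alpha}$ for $\gtrsim R$ indices $j$.

By \eqref{eq:B}, for each $k\in\Xi^-$, both $p_k$ and $r_k$ equal a positive number $\gtrsim R^{-\alpha}$ plus an error $O(R^{-\alpha-1})$. They belong to $\mathcal C$ for large $R$. Lemma~\ref{lem:green} gives $V\gtrsim R^{\gamma-\alpha}$, while $E\lesssim R^{-\alpha}\log R$. We conclude by Lemma~\ref{lem:crit}. \qed

\subsection{Proof of Proposition~\ref{prop:bp}}

For $\theta=0$, we have $c=y$ and $q=-Hy$. By \eqref{eq:basic} and \eqref{eq:grad},
\[
\Gc(R)\lesssim R^{-\alpha}\sup_{\Xi}\sum_j\br{\xi_j}^{-\alpha}\br{\xi_j-R}^{-1},
\]
where the supremum is over the $\delta$-separated schemes containing $R$. Splitting the sum as in Lemma~\ref{lem:sums} shows that it is $O(R^{-1})$ if $\alpha>1$, and $O(R^{-\alpha}\log R)$ if $\alpha\le1$.

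For the lower bounds, we use \eqref{eq:poisson} again. Both signals below belong to $\Uc_\alpha$ after multiplication by a constant.

If $\alpha\le1$, take the single sample $R$ and $\hat f(\xi)=R^{-\alpha}\psi(\xi-R+x_0)$, where $\psi(x_0)\psi'(x_0)\ne0$. The derivative equals $-\Re(\overline{\hat u}\hat u')(R)$, whose modulus is $\gtrsim R^{-2\alpha}$.

If $\alpha>1$, take the two samples $\xi_0=R-\lfloor R\rfloor$ and $R$, and $\hat f(\xi)=\psi(\xi-\xi_0)+R^{-\alpha}\psi(\xi-R)$. Then $H=0$, and the derivative equals
\[
D'(\lfloor R\rfloor)\,\Re\big(\overline{\hat u(R)}\,\hat u(\xi_0)\big)+O(R^{-2\alpha}).
\]
Since $|D'(\lfloor R\rfloor)|\ge1/R$, its modulus is $\gtrsim R^{-1-\alpha}$ for large $R$. \qed

{\small
\begin{thebibliography}{99}
\bibitem{AB} C.~Aubel and H.~B\"olcskei. Vandermonde matrices with nodes in the unit disk and the large sieve. \emph{Appl. Comput. Harmon. Anal.}, 47, 2019.
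\bibitem{CT} J.-M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.
\bibitem{DMS} S.~Demko, W.~F. Moss and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43, 1984.
\bibitem{GK} I.~Gohberg and N.~Krupnik. \emph{One-Dimensional Linear Singular Integral Equations}. Birkh\"auser, 1992.
\bibitem{GP} G.~H. Golub and V.~Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.}, 10, 1973.
\bibitem{GGW} A.~Gossard, F.~de~Gournay and P.~Weiss. Spurious minimizers in non uniform Fourier sampling optimization. arXiv:2207.10323, 2022.
\bibitem{GGW2} A.~Gossard, F.~de~Gournay and P.~Weiss. Bayesian optimization of sampling densities in MRI. arXiv:2209.07170, 2022.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 2nd edition, 1952.
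\bibitem{Jaffard} S.~Jaffard. Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7, 1990.
\bibitem{Levinson} N.~Levinson. \emph{Gap and Density Theorems}. American Mathematical Society, 1940.
\bibitem{Moitra} A.~Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In \emph{Proc. STOC}, 2015.
\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc. (2)}, 8, 1974.
\bibitem{PS} L.~C. Piccinini and S.~Spagnolo. On the H\"older continuity of solutions of second order elliptic equations in two variables. \emph{Ann. Scuola Norm. Sup. Pisa}, 26, 1972.
\bibitem{Romero} J.~L. Romero. Explicit localization estimates for spline-type spaces. arXiv:0902.0557, 2009.
\bibitem{Sun} Q.~Sun. Wiener's lemma for infinite matrices. \emph{Trans. Amer. Math. Soc.}, 359:3099--3123, 2007.
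\end{thebibliography}
}

\end{document}
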